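# Inexact Proximal Point Methods with Bounded Relative Errors for Quasiconvex Minimization on Locally Compact, Geodesically Complete Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact proximal point method of Baygorrea, Papa Quiroz and Maculan for lower semicontinuous quasiconvex functions. We work on locally compact, geodesically complete Hadamard spaces, a class that contains all Hadamard manifolds. We keep a weak form of their acute angle criterion, and we allow any bounded relative error together with a summable absolute error. We prove that the iterates either leave every bounded set or have finite length.

Suppose that the set $U$ of points at least as good as all the iterates is nonempty. Then the length is finite if $U$ is bounded, if the space is doubling, or if the relative errors are square summable. On Hadamard manifolds with Euclidean volume growth we obtain a length estimate that needs no lower curvature bound. When the length is finite, the objective is continuous and the proximal parameters are not summable, the limit is a critical point. In the hyperbolic plane, relative errors of order $k^{-1/2}$ can cause escape to infinity when $U$ is unbounded.

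**Keywords:** Proximal Point Method, Quasiconvex Function, Hadamard Manifolds, CAT(0) Spaces, Relative Error, Finite Length.

## 1 Introduction

We consider the problem

$$\min_{x\in M} f(x), \tag{1.1}$$

where $f:M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous, quasiconvex and bounded from below, and $M$ has nonpositive curvature.

On Hadamard manifolds, the proximal point method was introduced for convex functions by Ferreira and Oliveira [9] and studied for quasiconvex functions by Papa Quiroz and Oliveira [16]. For Hadamard spaces see Bačák [1] and Khatibzadeh and Mohebbi [10]. Baygorrea, Papa Quiroz and Maculan [2] proposed the inexact iteration

$$\epsilon^k\in\lambda_k\partial f(x^k)-\exp^{-1}_{x^k}x^{k-1},\qquad d(\exp_{x^k}\epsilon^k,x^{k-1})\le\max\{\|\epsilon^k\|,d(x^k,x^{k-1})\}. \tag{1.2}$$

They assume that $f$ is continuous, that $\inf_k\lambda_k>0$, and that

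$$U:=\{x\in M: f(x)\le\inf_kf(x^k)\}$$

is nonempty. They then prove convergence to a critical point for two error criteria:

$$\text{(HMIP1)}\quad \sum_k\|\epsilon^k\|<\infty\ \text{ and }\ \sum_k|\langle\epsilon^k,\exp_z^{-1}x^k\rangle|<\infty\quad\forall z\in U;$$

$$\text{(HMIP2)}\quad \|\epsilon^k\|\le\eta_kd(x^k,x^{k-1})\ \text{ and }\ \sum_k\eta_k^2<\infty.$$

The second criterion comes from Tang and Huang [18].

Recent work on manifolds still asks the relative error to vanish, unless the iteration is modified. For convex $f$, Louzeiro, Serra and Vieira [12] assume $\sum\eta_k<\infty$ and $\sum\lambda_k^2=\infty$. For $\lambda_k$ bounded away from zero, they bound the smallest subgradient found in $k$ steps by $O(k^{-1/2})$. Constant tolerances below one are treated in [8, 12] by adding a projection step in the manner of Solodov and Svaiter [17].

A different line of research concerns the length of exact trajectories, which are self-contracted. Bounded self-contracted curves have finite length in Euclidean spaces [14, 5] and in Riemannian manifolds [7]. Ohta [15] gave an estimate on Hadamard manifolds in terms of volume. Zolotov [19] and Lebedeva, Ohta and Zolotov [11] covered the spaces considered here. These theorems do not apply to inexact sequences, which need not be self-contracted: they can zigzag even for a linear function on the plane. Moreover, some relaxations of self-contractedness allow infinite length already in $\mathbb R^3$, see [6].

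In this paper $M$ is any locally compact, geodesically complete Hadamard space. We add no correction step to (1.2), and we use the criterion

$$\|\epsilon^k\|\le\eta_kd(x^k,x^{k-1})+e_k,\qquad \sup_k\eta_k<\infty,\qquad\sum_ke_k<\infty.$$

The tolerances $\eta_k$ need not tend to zero and may exceed one. The results have four main features.

- Either $d(x^0,x^k)\to\infty$, or $\sum_kd(x^k,x^{k-1})<\infty$. The second alternative holds whenever $U$ is nonempty and bounded (Theorem 5.1).

- If $U\neq\emptyset$ and $M$ is doubling, then
$$\sum_kd(x^k,x^{k-1})\le C\Big(d(x^0,U)+\sum_ke_k\Big).$$
On a Hadamard manifold with Euclidean volume growth, $C$ depends on $M$ only through its dimension and its asymptotic volume ratio.

- If $U\ne\emptyset$, both algorithms of [2] have finite length on every Hadamard manifold, and the second condition of HMIP1 is unnecessary. For criticality of the limit, $\inf\lambda_k>0$ can be replaced by $\sum\lambda_k=\infty$. The smallest subgradient is then $o(1/\sum_{j\le k}\lambda_j)$ (Theorem 5.2 and Corollary 5.1).

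- The alternative $d(x^0,x^k)\to\infty$ does occur in the hyperbolic plane, with $U$ nonempty and unbounded and with $\eta_k=O(k^{-1/2})$ (Example 6.1).

The main tool is a purely metric estimate for approximate projections onto nested convex sets (Theorem 3.1). Its final summation is a discrete relative of the mean width argument of [14, 5]. The use of distance functions from far points, and of an induction on almost straight directions, is inspired by the strainers of Burago, Gromov and Perelman [4] and of Lytchak and Nagano [13]. No theorem on strainers or on self-contracted curves is used.

Section 2 collects the geometric background and Section 3 proves the length estimate. Section 4 describes the algorithm, and Section 5 contains the convergence results. Section 6 tests the assumptions on examples.

## 2 Some Basic Facts on Hadamard Spaces

Our reference for this section is Bridson and Haefliger [3]. A *Hadamard space* is a complete CAT(0) space. It is *geodesically complete* if every nontrivial geodesic segment extends to a line.

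**Throughout, $M$ is a locally compact, geodesically complete Hadamard space.** Examples are finite dimensional Hadamard manifolds, locally finite simplicial trees without leaves, locally finite Euclidean buildings, and finite products of these. The closed balls $B(z,R)$ are compact and convex, and the functions $d_p:=d(p,\cdot)$ are convex.

The tangent cone $T_xM$ is the Euclidean cone over the completed space of directions at $x$. For $u,v\in T_xM$ we put $\langle u,v\rangle=\|u\|\|v\|\cos\angle(u,v)$, and we write their distance as

$$\|u-v\|:=(\|u\|^2+\|v\|^2-2\langle u,v\rangle)^{1/2}.$$

The vector $\log_xy\in T_xM$ has length $d(x,y)$ and points along the geodesic to $y$. On a manifold these are the usual objects, with $\log_x=\exp_x^{-1}$. We have

$$\|\log_xy-\log_xz\|\le d(y,z), \tag{2.1}$$

$$|\langle g,u\rangle-\langle g,v\rangle|\le\|g\|\,\|u-v\|. \tag{2.2}$$

The first inequality is the CAT(0) law of cosines. The second follows from the triangle inequality in $T_xM$, since $\langle g,u\rangle=\lim_{t\to\infty}(t-\|tg-u\|)$ when $\|g\|=1$.

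We need two more standard facts.

- If $K$ is nonempty, closed and convex and $x\notin K$, then $x$ has a nearest point $w\in K$, and $\angle_w(x,y)\ge\pi/2$ for all $y\in K\setminus\{w\}$ [3, II.2.4].
- If $\gamma$ is a unit speed geodesic starting at $x\ne p$, the right derivative of $d_p\circ\gamma$ at $0$ is $-\cos\angle_x(p,\gamma)$. This is the first variation formula [3, II.3.6].

**Lemma 2.1** *Let $B$ be a convex set, and let $p,q$ be at distance at least $R>0$ from $B$. Then $d_p-d_q$ is Lipschitz on $B$ with constant $d(p,q)/R$.*

**Proof.** Let $x\in B$ and $\omega=\angle_x(p,q)$. By (2.1), $d(p,q)\ge2R\sin(\omega/2)$. By the first variation formula and the triangle inequality for angles, the right derivative of $d_p-d_q$ along a unit speed geodesic from $x$ has modulus at most $2\sin(\omega/2)$. Integrating along geodesics in $B$ gives the claim. ∎

**Definition 2.1** *Let $\nu:(0,1]\to\mathbb N$. A ball of radius $R$ is $\nu$-covered if, for every $\varepsilon\in(0,1]$, it is a union of at most $\nu(\varepsilon)$ sets of diameter at most $\varepsilon R$. The space $M$ is doubling if one function $\nu$ serves for all balls.*

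By compactness, each ball of $M$ is $\nu$-covered for some $\nu$.

Let $M$ be an $n$-dimensional Hadamard manifold, and let $\omega_n$ be the volume of the Euclidean unit ball. By volume comparison, the ratio $\operatorname{vol}B(z,R)/(\omega_nR^n)$ is at least $1$ and is nondecreasing in $R$. Its limit $\Theta$ as $R\to\infty$ does not depend on $z$. One says that $M$ has *Euclidean volume growth* if $\Theta<\infty$.

**Lemma 2.2** *An $n$-dimensional Hadamard manifold with $\Theta<\infty$ is doubling, with $\nu(\varepsilon)=\lceil\Theta(8/\varepsilon)^n\rceil$.*

**Proof.** Take a maximal $\varepsilon R/2$-separated subset of $B(z,R)$. The open balls of radius $\varepsilon R/4$ about its points are disjoint and lie in $B(z,2R)$, so there are at most $\Theta(8/\varepsilon)^n$ of them. The balls of radius $\varepsilon R/2$ about the same points cover $B(z,R)$. ∎

## 3 A Length Estimate for Nested Convex Sets

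This section is devoted to the following result.

**Theorem 3.1** *For every $A\ge1$ and every $\nu$ there is a constant $C(A,\nu)$ with the following property. Let $K_1\supset\dots\supset K_N$ be closed convex subsets of $M$, and let $z\in K_N$. Let $x_0\in M$, $x_k\in K_k$ and $e_k\ge0$ satisfy*

$$d(x_{k-1},x_k)\le A\,d(x_{k-1},K_k)+e_k,\qquad k=1,\dots,N.$$

*Suppose that $x_0,\dots,x_N\in B(z,R)$, that $\sum e_k\le R$, and that $B(z,3R)$ is $\nu$-covered. Then*

$$\sum_{k=1}^Nd(x_{k-1},x_k)\le C(A,\nu)\Big(d(x_0,z)+\sum_{k=1}^Ne_k\Big).$$

We first prove an abstract version, in which a family of convex functions plays the part of the linear functionals.

### 3.1 Frames

Let $B$ be a convex subset of a Hadamard space. For a function $u$ on $B$, let $\|u\|$ be its Lipschitz constant on $B$, and write

$$u[x,y]:=u(y)-u(x).$$

Let $\mathcal G$ be a convex set of convex $1$-Lipschitz functions on $B$ with the following properties.

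**(G1)** $\sup_{b\in\mathcal G}b[x,y]=d(x,y)$ for all $x,y\in B$.

**(G2)** For all $b\in\mathcal G$ and $x\in B$ there is $b^*\in\mathcal G$ such that $x$ minimizes $b+b^*$ on $B$.

**(G3)** For each $\varepsilon\in(0,1]$, $\mathcal G$ has a partition into at most $\mu(\varepsilon)\in\mathbb N$ sets of $\|\cdot\|$-diameter at most $\varepsilon$.

Fix one such partition for $\varepsilon=1/4$ and call its members *cells*.

**Definition 3.1** *Let $G\subset\mathcal G$ and $D\subset B$ be nonempty and convex, and put $\rho(x,y)=\sup_{b\in G}\max\{b[x,y],0\}$. The pair $(G,D)$ is a $\delta$-frame if the following two conditions hold.*

**(F1)** *For all $b\in G$ and $x\in D$ there is $b^*\in G$, called an opposite of $b$ at $x$, such that $(b+b^*)[x,y]\ge-\delta d(x,y)$ for all $y\in D$.*

**(F2)** *For all $b,\tilde b\in G$ and $x,y\in D$,*
$$|(b-\tilde b)[x,y]|\le\|b-\tilde b\|\,\rho(x,y)+\delta d(x,y).$$

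*The rank of the frame is the number of cells that meet $G$.*

The pair $(\mathcal G,B)$ is a $\delta$-frame for every $\delta\ge0$, and its rank is at most $\mu(1/4)$. The next lemma replaces the linear operation of passing to the quotient by a line.

**Lemma 3.1** *Let $(G,D)$ be a $\delta$-frame, where $0<\delta\le\varepsilon\le1/100$. Let $o\in D$, $r\ge0$, $D'=D\cap B(o,r)$ and*

$$Z=\{b\in G:\ \text{there is }x\in D'\text{ with }b[x,w]\ge-\delta d(x,w)\text{ for all }w\in D\}.$$

*Suppose that $y\in D$ and $\rho_0=\rho(o,y)$ satisfy*

$$r+\delta d(o,y)<\varepsilon\rho_0,\qquad Z\subset G':=\{b\in G:|b[o,y]|\le\varepsilon\rho_0\}. \tag{3.1}$$

*Then $(G',D')$ is a $100\varepsilon$-frame whose rank is smaller than that of $(G,D)$.*

**Proof.** Put $a(b)=b[o,y]/\rho_0$. This function is affine on $G$ and has supremum $1$. If $b^*$ is an opposite of $b\in G$ at a point of $D'$, then $(b+b^*)/2\in Z$. Hence the convex set $G'$ is nonempty, and

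$$|a(b)+a(b^*)|\le2\varepsilon. \tag{3.2}$$

In particular, there are $b_+,b_-\in G$ with $a(b_+)\ge0.9$ and $a(b_-)\le-0.9$.

*Rank.* For $b\in G'$, (F2) and (3.1) give

$$0.9-\varepsilon\le a(b_+)-a(b)\le\|b_+-b\|+\varepsilon.$$

So $G'$ does not meet the cell of $b_+$.

*Property (F1).* Let $b\in G'$ and $x\in D'$, and let $b^*\in G$ be an opposite of $b$ at $x$. By (3.2), $|a(b^*)|\le3\varepsilon$. Thus $a$ vanishes at a convex combination of $b^*$ with one of $b_\pm$, in which the latter has weight at most $4\varepsilon$. This combination lies in $G'$ and is within $8\varepsilon$ of $b^*$. So $(G',D')$ satisfies (F1) with constant $9\varepsilon$.

*Moving towards $y$.* For $x\in D'$ and $0\le t\le\rho_0$, let $x^t\in D$ be the point at fraction $t/\rho_0$ of the geodesic from $x$ to $y$. By (3.1),

$$\delta d(x,x^t)\le\varepsilon t. \tag{3.3}$$

For $b\in G$, convexity gives $b[x,x^t]\le(t/\rho_0)\,b[x,y]\le t(a(b)+\varepsilon)$. Apply this to an opposite $b^*$ of $b$ at $x$, and use (3.3) and (3.2):

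$$b[x,x^t]\ge-b^*[x,x^t]-\varepsilon t\ge-t(a(b^*)+2\varepsilon)\ge t(a(b)-4\varepsilon).$$

Therefore

$$|b[x,x^t]-t\,a(b)|\le4\varepsilon t\qquad\forall\, b\in G. \tag{3.4}$$

*Property (F2).* Fix $x,w\in D'$. Put $\ell=d(x,w)$ and $\rho'=\sup_{b\in G'}\max\{b[x,w],0\}$, so that $\rho'\le\ell$. The function

$$t\mapsto\sup\{b[x,w]:b\in G,\ a(b)=t\}$$

is finite and concave on the interval $a(G)\supset[-0.9,0.9]$, and its value at $0$ is at most $\rho'$. If $\xi$ is a supergradient at $0$, then

$$b[x,w]-\xi a(b)\le\rho'\qquad\forall\, b\in G. \tag{3.5}$$

Testing with $b_\pm$ gives $0.9|\xi|\le2\ell$. Hence $|\xi|\le3\ell\le6r\le\rho_0$.

Let $(x',w')=(x^\xi,w)$ if $\xi\ge0$, and $(x',w')=(x,w^{|\xi|})$ otherwise. In both cases (3.4) yields

$$|b[x',w']-b[x,w]+\xi a(b)|\le12\varepsilon\ell\qquad\forall\, b\in G.$$

It follows from (3.5) that $\rho(x',w')\le\rho'+12\varepsilon\ell$. It also follows that $|b[x',w']-b[x,w]|\le15\varepsilon\ell$ for $b\in G'$. Moreover, $\delta d(x',w')\le4\varepsilon\ell$ by (3.3).

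Now let $b,\tilde b\in G'$. Apply (F2) for $(G,D)$ at the pair $(x',w')$. Since $\|b-\tilde b\|\le2$,

$$|(b-\tilde b)[x,w]|\le30\varepsilon\ell+\|b-\tilde b\|(\rho'+12\varepsilon\ell)+4\varepsilon\ell\le\|b-\tilde b\|\rho'+58\varepsilon\ell.$$

This is (F2) for $(G',D')$. ∎

### 3.2 Chains

Fix $c\in(0,1]$. A *chain* consists of points $x_0,\dots,x_N\in B$ and functions $b_1,\dots,b_N\in\mathcal G$, with $N\ge1$, such that

$$b_k(x_j)\ge t_k:=b_k(x_{k-1})+c\,d(x_{k-1},x_k)\qquad\text{for }1\le k\le j\le N. \tag{3.6}$$

Its *length* is $L=\sum_kd(x_{k-1},x_k)$, and its *depth* is $\tau=\max_k(t_k-b_k(x_0))\ge0$.

**Proposition 3.1** *Every chain satisfies $L\le C\tau$, where $C$ depends only on $c$ and $\mu$.*

**Proof.** We construct numbers $\delta_m\in(0,1]$ and $C_m\ge1$ that depend only on $m$, $c$ and $\mu$. Say that a chain has *type $m$* if some $\delta_m$-frame $(G,D)$ of rank at most $m$ contains all its functions and all its points. We prove by induction that $L\le C_m\tau$ for chains of type $m$. This suffices, because every chain has type $\mu(1/4)$.

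There is no frame of rank $0$, so we may take $\delta_0=C_0=1$. For $m\ge1$ define, in this order,

$$\varepsilon=\frac{\delta_{m-1}}{100},\quad\sigma=\frac{c}{3C_{m-1}},\quad q=\mu(\varepsilon/2),\quad\beta=\frac\sigma{20},\quad\varepsilon'=\frac{\beta\varepsilon}{2q},$$

$$\Lambda=(1+2/\sigma)^{\mu(\varepsilon')+1},\qquad\delta=\delta_m=\min\Big\{\varepsilon,\frac1{8\Lambda}\Big\},\qquad C_m=4\Lambda.$$

Consider a chain of type $m$, with frame $(G,D)$.

*Step 1: decomposition into blocks.* For $i<j$, the points $x_i,\dots,x_j$ and the functions $b_{i+1},\dots,b_j$ form a chain. Denote it by $[i,j]$, its length by $L_{ij}$ and its depth by $\tau_{ij}$. Set $L_{ii}=0$.

Start with $i=0$. As long as $i<N$, let $j\in(i,N]$ be the least index for which $[i,j]$ is not of type $m-1$. Call $[i,j]$ a *full block* and continue from $j$. If there is no such $j$, call $[i,N]$ the *final block* and stop.

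Every block satisfies

$$\tau_{ij}\ge\sigma L_{ij}. \tag{3.7}$$

For the final block this follows from the induction hypothesis. For a full block, the induction hypothesis gives $L_{i,j-1}\le C_{m-1}\tau_{ij}$. Also,

$$c\,d(x_{j-1},x_j)=t_j-b_j(x_{j-1})\le\tau_{ij}+L_{i,j-1}.$$

These two inequalities give $L_{ij}\le3C_{m-1}\tau_{ij}/c$, which is (3.7).

*Step 2: a bound for $\rho$ at a full block.* Fix a full block $J=[i,j]$. Put $o=x_i$ and $r=L_{ij}$, and define $D'$ and $Z$ as in Lemma 3.1. The points of the block lie in $D'$. Let $T=Z\cup\{b_{i+1},\dots,b_j\}$. For every $y\in D$,

$$\varepsilon\rho(o,y)\le r+\delta d(o,y)+\sup_{b\in T}|b[o,y]|.$$

Indeed, if this failed, then (3.1) would hold and $T\subset G'$. Lemma 3.1 would then show that $J$ has type $m-1$.

By (G3), there are $\psi_1,\dots,\psi_q\in T$, not necessarily distinct, such that every element of $T$ is within $\varepsilon/2$ of one of them. Using (F2), we get

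$$\frac\varepsilon2\rho(o,y)\le r+2\delta d(o,y)+\max_l|\psi_l[o,y]|\qquad\forall\,y\in D. \tag{3.8}$$

*Step 3: a separating function that tolerates perturbation.* Consider a pair $(y,\kappa)$ of one of the two forms

$$y\in\{x_j,\dots,x_N\},\ \kappa=0,\qquad\text{or}\qquad y=x_0,\ \kappa=\tau. \tag{3.9}$$

In both cases $b_k(y)\ge t_k-\kappa$ for $i<k\le j$. Put $h=2r+\delta d(o,y)+\kappa$. We claim that $b[o,y]\ge-h$ for all $b\in T$. For $b=b_k$ this follows from $t_k\ge b_k(x_{k-1})\ge b_k(o)-r$. For $b\in Z$, with corresponding point $x\in D'$, we have

$$b[o,y]=b[o,x]+b[x,y]\ge-r-\delta(d(o,y)+r)\ge-h.$$

Let $\psi=\frac1q\sum_l\psi_l\in G$. The numbers $\psi_l[o,y]+h$ are nonnegative, so

$$|\psi_l[o,y]|\le q(\psi[o,y]+h)+h.$$

Insert this in (3.8), and use $r+2\delta d(o,y)\le2h$. We obtain

$$\psi[o,y]\ge\frac{\varepsilon}{2q}\rho(o,y)-4h.$$

Choose $k\in(i,j]$ with $t_k-b_k(o)=\tau_{ij}$. By (3.7), $b_k[o,y]\ge\sigma r-\kappa$. Define

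$$\varphi_J=(1-\beta)b_k+\beta\psi\in G.$$

This function does not depend on $(y,\kappa)$. Since $(1-\beta)\sigma-8\beta\ge\sigma/2$ and $4\beta\le1$, it satisfies

$$\varphi_J[o,y]\ge\frac\sigma2r+\varepsilon'\rho(o,y)-\delta d(o,y)-2\kappa.$$

By (F2), every $\varphi\in G$ with $\|\varphi-\varphi_J\|\le\varepsilon'$ therefore satisfies

$$\varphi[x_i,y]\ge\frac\sigma2L_{ij}-2\delta d(x_i,y)-2\kappa \tag{3.10}$$

for all pairs in (3.9).

*Step 4: summation.* Take the partition in (G3) for $\varepsilon'$. Put two full blocks in the same group when their functions $\varphi_J$ lie in the same member of this partition.

Consider a group of total length $S$ whose blocks start at $i_1<\dots<i_p$. Let $\varphi$ be the function of its first block. For $l<p$, apply (3.10) to the $l$-th block with $y=x_{i_{l+1}}$ and $\kappa=0$. Apply it to the last block with $y=x_0$ and $\kappa=\tau$. The left sides add up to $\varphi(x_0)-\varphi(x_{i_1})\le L_{0,i_1}$. The distances on the right add up to at most $2L$. Hence

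$$\frac\sigma2S\le L_{0,i_1}+W,\qquad W:=4\delta L+2\tau. \tag{3.11}$$

The final block $[i,N]$, if present, forms one more group. It also satisfies (3.11), because $\sigma L_{iN}\le\tau_{iN}\le\tau+L_{0i}$.

Number the groups in the order of their first blocks. Let $S_l$ be the total length of the first $l$ groups, with $S_0=0$. All blocks that precede the first block of group $l$ belong to earlier groups. So (3.11) gives

$$S_l+W\le(1+2/\sigma)(S_{l-1}+W).$$

There are at most $\mu(\varepsilon')+1$ groups. Thus $L\le\Lambda W\le L/2+2\Lambda\tau$, and so $L\le C_m\tau$. ∎

### 3.3 Proof of Theorem 3.1

We absorb the errors in an extra coordinate. The product $\hat M=M\times\mathbb R$ is again a locally compact, geodesically complete Hadamard space. Put

$$E_k=\sum_{j=k+1}^Ne_j,\qquad\hat x_k=(x_k,E_k),\qquad\hat K_k=K_k\times(-\infty,E_k],\qquad\hat z=(z,0).$$

The sets $\hat K_k$ are closed, convex and nested, and $\hat K_k$ contains $\hat x_k$ and $\hat z$. Since $d(\hat x_{k-1},\hat K_k)^2=d(x_{k-1},K_k)^2+e_k^2$, we have

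$$d(\hat x_{k-1},\hat K_k)\ge c\,d(\hat x_{k-1},\hat x_k),\qquad c=\frac1{A+2}.$$

We discard the indices $k$ with $\hat x_k=\hat x_{k-1}$. If none remains, there is nothing to prove.

Let $B=B(\hat z,2R)$, which contains all the $\hat x_k$. Let $\Sigma$ be the sphere of radius $3R$ about $\hat z$. Let $\mathcal G$ be the convex hull of the restrictions to $B$ of the functions $d_p$, $p\in\Sigma$. Every geodesic ray that starts in $B$ meets $\Sigma$. We check the three properties.

(G1). For $x\ne y$ in $B$, extend the geodesic from $y$ through $x$ until it reaches a point $p\in\Sigma$. Then $d_p[x,y]=d(x,y)$.

(G2). For $p\in\Sigma$ and $x\in B$, extend the geodesic from $p$ through $x$ until it reaches a point $p^*\in\Sigma$. Then $d_p+d_{p^*}\ge d(p,p^*)$, with equality at $x$. For a general $b\in\mathcal G$, take convex combinations.

(G3). We have $\Sigma\subset B(z,3R)\times[-3R,3R]$. So $\Sigma$ has an $\varepsilon R/4$-net $p_1,\dots,p_Q$, with $Q$ bounded in terms of $\nu$ and $\varepsilon$. By Lemma 2.1, each $b\in\mathcal G$ is within $\varepsilon/4$ of a convex combination of the $d_{p_i}$. Rounding the weights down to multiples of $\varepsilon/(4Q)$ changes this combination by at most $\varepsilon/4$. Thus $(1+4Q/\varepsilon)^Q$ sets of diameter at most $\varepsilon$ suffice, and $\mu$ depends only on $\nu$.

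For each $k$, let $w$ be the point of $\hat K_k$ nearest to $\hat x_{k-1}$. Extend the geodesic from $w$ through $\hat x_{k-1}$ beyond the latter point, until it reaches a point $p\in\Sigma$. Put $b_k=d_p$. For $y\in\hat K_k\setminus\{w\}$ we have $\angle_w(p,y)\ge\pi/2$. Hence, by (2.1), every $y\in\hat K_k$ satisfies

$$d(p,y)\ge d(p,w)=b_k(\hat x_{k-1})+d(\hat x_{k-1},\hat K_k)\ge b_k(\hat x_{k-1})+c\,d(\hat x_{k-1},\hat x_k).$$

Taking $y=\hat x_j$ with $j\ge k$ shows that we have a chain. Taking $y=\hat z$ shows that its depth is at most $d(\hat x_0,\hat z)\le d(x_0,z)+E_0$. Proposition 3.1 completes the proof. ∎

## 4 The Problem and the Algorithm

We return to problem (1.1), under the following assumptions.

**(H1)** $f$ is proper, lower semicontinuous, quasiconvex and bounded from below.

**(H2)** The sets $\partial f(x)\subset T_xM$ are empty outside $\operatorname{dom}f$ and satisfy:

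a. $0\in\partial f(x)$ whenever $x\in\operatorname{dom}f$ is a local minimizer;

b. $\langle g,\log_xy\rangle\le0$ whenever $g\in\partial f(x)$ and $f(y)<f(x)$.

On a Hadamard manifold, (H2) covers the subdifferentials allowed in [2]. These are the abstract subdifferentials contained in the upper Dini subdifferential or, for continuous $f$, in the Clarke–Rockafellar subdifferential. For them, item a is part of [2, Definition 3.1], and item b is the contrapositive of [2, Lemma 4.2].

On a general $M$, one may use the upper Dini subdifferential

$$\partial^{D^+}f(x)=\Big\{g\in T_xM:\ \langle g,\log_xy\rangle\le\limsup_{t\downarrow0}\frac{f(\gamma_{xy}(t))-f(x)}t\quad\forall\,y\in M\Big\},$$

where $\gamma_{xy}:[0,1]\to M$ is the geodesic from $x$ to $y$. Item a is clear, and item b follows from quasiconvexity.

**HMIP3 Algorithm.**

*Initialization:* Choose $x^0\in M$, $\alpha\in(0,1]$ and $\eta\in[0,\infty)$. Let $\lambda_k>0$, $\eta_k\in[0,\eta]$ and $e_k\ge0$, with $\sum_ke_k<\infty$.

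*Iterative step:* Given $x^{k-1}$, find $x^k\in M$ and $g^k\in\partial f(x^k)$ such that, with $v^k=\log_{x^k}x^{k-1}$ and $s_k=d(x^k,x^{k-1})$,

$$\|\lambda_kg^k-v^k\|\le\eta_ks_k+e_k, \tag{4.1}$$

$$\langle\lambda_kg^k,v^k\rangle\ge\alpha s_k^2. \tag{4.2}$$

*Stopping rule:* Stop if $x^k=x^{k-1}$ or $0\in\partial f(x^k)$.

**Remark 4.1**

1. On a manifold, put $\epsilon^k=\lambda_kg^k-v^k$. By (2.1), the inequality in (1.2) implies $\langle\epsilon^k,v^k\rangle\ge0$, which is (4.2) with $\alpha=1$. So HMIP1 and HMIP2 are special cases of HMIP3.

2. If $\eta<1$ and $e_k=0$, then (4.2) with $\alpha=1-\eta$ follows from (4.1) and (2.2).

3. For the subdifferentials above, the iterative step can always be carried out. On manifolds this is [2, Theorem 4.1]. For $\partial^{D^+}$ on a general $M$, take a minimizer $x^k$ of $f+d^2(\cdot,x^{k-1})/(2\lambda_k)$. The first variation formula gives $v^k/\lambda_k\in\partial^{D^+}f(x^k)$.

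From now on the algorithm is assumed not to stop. We put

$$A=\frac{1+\eta}\alpha,\qquad K_k=\overline{\{x\in M:f(x)<f(x^k)\}}.$$

**Proposition 4.1** *Assume (H1) and (H2). The sets $K_k$, $k\ge1$, are closed, convex and nested. Moreover, $x^k\in K_k$, $\bigcap_kK_k=U$, and*

$$\lambda_k\|g^k\|\le(1+\eta)s_k+e_k, \tag{4.3}$$

$$s_k\le A\,d(x^{k-1},K_k)+e_k. \tag{4.4}$$

**Proof.** Convexity of $K_k$ follows from quasiconvexity of $f$. Since $0\notin\partial f(x^k)$, the point $x^k$ is not a local minimizer, so $x^k\in K_k$. Inequality (4.3) follows from (4.1).

Let $y\in K_k$. By (H2) and continuity, $\langle g^k,\log_{x^k}y\rangle\le0$. From (4.2), (2.2), (2.1) and (4.3),

$$\alpha s_k^2\le\lambda_k\big(\langle g^k,v^k\rangle-\langle g^k,\log_{x^k}y\rangle\big)\le(1+\eta)(s_k+e_k)\,d(x^{k-1},y).$$

Thus $A\,d(x^{k-1},K_k)\ge s_k^2/(s_k+e_k)\ge s_k-e_k$, which is (4.4).

The same estimate shows that $x^{k-1}\notin K_k$, so $f(x^k)\le f(x^{k-1})$. For $k\ge2$ the inequality is strict, since $x^{k-1}\in K_{k-1}\setminus K_k$. Hence the sets are nested and contain $U$. Lower semicontinuity gives $\bigcap_kK_k\subset U$. ∎

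## 5 Convergence Results

Theorem 3.1 requires the points to lie in a given ball. The next lemma provides this information.

**Lemma 5.1** *Assume (H1) and (H2). Let $z\in U$, $r>0$ and $R=(A+2)r$. Suppose that $B(z,3R)$ is $\nu$-covered, and put $C=C(A,\nu)$. If, for some $m\ge0$,*

$$\Delta:=d(x^m,z)+\sum_{k>m}e_k\le\frac r{C+1},$$

*then $\sum_{k>m}s_k\le C\Delta$.*

**Proof.** We have $x^m\in B(z,r)$. Suppose that $x^m,\dots,x^{N-1}\in B(z,r)$. Since $z\in K_N$, inequality (4.4) gives $s_N\le(A+1)r$, so $x^N\in B(z,R)$. Theorem 3.1 applies to $x^m,\dots,x^N$ and yields $\sum_{k=m+1}^Ns_k\le C\Delta$. Consequently $d(x^N,z)\le(C+1)\Delta\le r$. The claim follows by induction on $N$. ∎

We can now prove the main theorem.

**Theorem 5.1** *Let $M$ be a locally compact, geodesically complete Hadamard space. Assume (H1) and (H2), and let $\{x^k\}$ be an infinite sequence generated by the HMIP3 Algorithm.*

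*(i) Either $d(x^0,x^k)\to\infty$, or $\sum_kd(x^k,x^{k-1})<\infty$ and $\{x^k\}$ converges to a point of $U$.*

*(ii) If $U\neq\emptyset$, the second alternative holds in each of the following cases:*

- *(a) $U$ is bounded;*
- *(b) $M$ is doubling;*
- *(c) $\sum_k\eta_k^2<\infty$.*

*(iii) If $U\ne\emptyset$ and $M$ is doubling with function $\nu$, then*

$$\sum_{k=1}^\infty d(x^k,x^{k-1})\le C(A,\nu)\Big(d(x^0,U)+\sum_{k=1}^\infty e_k\Big).$$

*For an $n$-dimensional Hadamard manifold with $\Theta<\infty$, the constant depends only on $(1+\eta)/\alpha$, $n$ and $\Theta$.*

**Proof.** (i) If $d(x^0,x^k)\not\to\infty$, the sequence has a cluster point $z$. By Proposition 4.1, $z\in\bigcap_kK_k=U$. Take $r=1$ in Lemma 5.1, with any $\nu$ for which the compact ball $B(z,3R)$ is $\nu$-covered. The quantity $\Delta$ is arbitrarily small for suitable $m$. So the length is finite, and $x^k\to z$.

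(iii) Apply Lemma 5.1 with $m=0$, any $z\in U$, and $r$ large. This is possible because $\nu$ does not depend on the ball. Then take the infimum over $z$. The last assertion follows from Lemma 2.2.

(ii) Case (b) is contained in (iii). In the other two cases it suffices, by (i), to show that $\{x^k\}$ is bounded. Fix $z\in U$.

In case (a), choose $r$ with $U\subset B(z,r)$. The compact sets $\{x\in K_k:d(x,z)=r+1\}$ are nested and have empty intersection, so one of them is empty. The corresponding $K_k$ is convex and contains $z$, hence it lies in $B(z,r+1)$. It also contains all the later iterates.

In case (c) we argue as in [18, 2]. Put $r_k=d(x^k,z)$. Since $\langle g^k,\log_{x^k}z\rangle\le0$, inequalities (2.2) and (4.1) give $\langle v^k,\log_{x^k}z\rangle\le(\eta_ks_k+e_k)r_k$. By (2.1),

$$r_k^2\le r_{k-1}^2-s_k^2+2(\eta_ks_k+e_k)r_k\le r_{k-1}^2+(\eta_k^2+e_k)(1+r_k^2).$$

So $(1-\eta_k^2-e_k)(1+r_k^2)\le1+r_{k-1}^2$. As $\sum_k(\eta_k^2+e_k)<\infty$, the sequence $\{r_k\}$ is bounded. ∎

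In particular, the length is finite for every $\eta<\infty$ when the sublevel set $\{f\le f(x^0)\}$ is bounded.

We write $0\in\partial^{Lim}f(\bar x)$ if there are $y^j\to\bar x$ and $w^j\in\partial f(y^j)$ with $f(y^j)\to f(\bar x)$ and $\|w^j\|\to0$. On a manifold this is the notion of critical point used in [2].

**Theorem 5.2** *In the setting of Theorem 5.1, suppose that the second alternative holds, with limit $\bar x$. Then $\sum_k\lambda_k\|g^k\|<\infty$. If moreover $\sum_k\lambda_k=\infty$, then:*

*(i) $\min_{j\le k}\|g^j\|=o\big(1/\sum_{j\le k}\lambda_j\big)$;*

*(ii) if $f$ is continuous on $\operatorname{dom}f$, then $0\in\partial^{Lim}f(\bar x)$;*

*(iii) if $M$ is a Hadamard manifold, $f$ is locally Lipschitz and $\partial f$ is contained in the Clarke subdifferential $\partial^\circ f$, then $0\in\partial^\circ f(\bar x)$.*

**Proof.** Summability follows from (4.3). For fixed $m$ and $k>m$,

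$$\Big(\sum_{j=m+1}^k\lambda_j\Big)\min_{j\le k}\|g^j\|\le\sum_{j>m}\lambda_j\|g^j\|.$$

Letting first $k\to\infty$ and then $m\to\infty$ proves (i).

Since $\sum\lambda_k=\infty$, a subsequence of $\{\|g^k\|\}$ tends to zero. Also, $\bar x\in U\subset\operatorname{dom}f$. So (ii) follows from continuity, and (iii) follows because the graph of $\partial^\circ f$ is closed. ∎

For the two algorithms of [2] we obtain the following strengthening of [2, Theorems 5.1–5.5].

**Corollary 5.1** *Let $M$ be a Hadamard manifold, and assume (H1) and (H2). Let $\{x^k\}$ be generated by (1.2) without stopping, with $U\ne\emptyset$. Suppose that either $\sum\|\epsilon^k\|<\infty$, or $\|\epsilon^k\|\le\eta_kd(x^k,x^{k-1})$ with $\sum\eta_k^2<\infty$. Then $\{x^k\}$ has finite length, and the conclusions of Theorem 5.2 apply.*

**Proof.** Use Remark 4.1 and case (c) of Theorem 5.1. In the first situation take $\eta_k=0$ and $e_k=\|\epsilon^k\|$. In the second take $e_k=0$. ∎

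Even when $U$ is unbounded and $M$ is not doubling, an adaptive tolerance need not tend to zero.

**Corollary 5.2** *Assume (H1) and (H2), and replace (4.1) by*

$$\|\lambda_kg^k-v^k\|\le\frac{\eta}{(1+s_1+\dots+s_k)^2}\,s_k,\qquad\eta>0.$$

*If the algorithm does not stop and $U\ne\emptyset$, then $\{x^k\}$ has finite length. In particular, the relative tolerance in this criterion stays bounded away from zero.*

**Proof.** Let $e_k$ be the right side. Then $\sum e_k\le\eta\int_0^\infty(1+t)^{-2}dt=\eta$. Case (c) of Theorem 5.1 applies with $\eta_k=0$. ∎

## 6 On the Sharpness of the Assumptions

In the examples of this section $f$ is smooth, $g^k=\operatorname{grad}f(x^k)$, $e_k=0$, and the original conditions (1.2) hold.

The first example shows that the hypotheses (a)–(c) of Theorem 5.1 cannot all be dropped. It also shows that the exponent $2$ in (c) cannot be increased.

**Example 6.1** Let $M=\{(a,h):h>0\}$ with the hyperbolic metric $(da^2+dh^2)/h^2$, and let $f(a,h)=a^2$. The sublevel sets are vertical strips, which are convex.

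Fix $\beta>1$ and put $\theta_k=\beta/\sqrt{k+k_0}$, where $k_0$ is so large that $\theta_k\le1/4$. Define $x^k=(a_k,h_k)$ by

$$h_k=\prod_{j=1}^k\cos\theta_j\asymp k^{-\beta^2/2},\qquad a_k=\sum_{j>k}h_{j-1}\sin\theta_j\asymp k^{(1-\beta^2)/2}.$$

Then $x^k=(a_{k-1}-h_{k-1}\sin\theta_k,\ h_{k-1}\cos\theta_k)$ lies on the geodesic semicircle whose top is $x^{k-1}$. Hence $s_k=\int_0^{\theta_k}dt/\cos t\le1$, and $v^k$ makes the angle $\theta_k$ with $g^k$.

Choose $\lambda_k$ so that $\lambda_k\|g^k\|=s_k/\cos^3\theta_k$. For $\epsilon^k=\lambda_kg^k-v^k$ this gives

$$\langle\epsilon^k,v^k\rangle=s_k^2\tan^2\theta_k,$$

$$\|\epsilon^k\|^2=s_k^2\tan^2\theta_k\,(\tan^2\theta_k+\cos^{-4}\theta_k)\le\tfrac32s_k^2\tan^2\theta_k.$$

Since $\tanh s_k\ge3s_k/4$, we obtain

$$\cos\angle(\epsilon^k,v^k)\ge\frac{2\|\epsilon^k\|}{3s_k}\ge\frac{\tanh(\|\epsilon^k\|/2)}{\tanh s_k}.$$

By the hyperbolic law of cosines, this implies $d(\exp_{x^k}\epsilon^k,x^{k-1})\le s_k$. So (1.2) holds.

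The relative errors satisfy $\eta_k=\|\epsilon^k\|/s_k\sim\beta/\sqrt k$, and $\sup_k\eta_k$ is as small as we wish when $k_0$ is large. Since $\|g^k\|=2a_kh_k$, we have $\lambda_k\asymp k^{\beta^2-1}\to\infty$. The set $U=\{a=0\}$ is nonempty. However, $h_k\to0$, so $d(x^0,x^k)\to\infty$.

The second example shows that boundedness of $\{\eta_k\}$ cannot be dropped, even for bounded sequences in the plane.

**Example 6.2** Let $M=\mathbb R^2$ and $f(x)=\|x\|^2/2$. Let $\eta_k\ge4$ be any unbounded sequence, and put $c_k=2/\eta_k$. Choose indices $k_1<k_2<\cdots$ with $c_{k_j}\le1/j$. Set $s_{k_j}=1/j$, and $s_k=2^{-k}$ for the other indices. Then $\sum s_k=\infty$ and $S:=\sum(c_ks_k+s_k^2)<\infty$.

Put $r_0=2+S$, and define $r_k>0$ by

$$r_{k-1}^2=r_k^2+2c_ks_kr_k+s_k^2.$$

By induction, $0<r_{k-1}-r_k\le c_ks_k+s_k^2$ and $r_k\ge2$. Take $x^0$ of norm $r_0$. Let $x^k$ be the point of norm $r_k$ at distance $s_k$ from $x^{k-1}$ in the counterclockwise direction. Then $\langle x^k,v^k\rangle=c_ks_kr_k$.

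With $\lambda_k=2s_k/(c_kr_k)$ we get $\langle\epsilon^k,v^k\rangle=s_k^2$ and $\|\epsilon^k\|\le\eta_ks_k$. In particular $\|\epsilon^k-v^k\|\le\|\epsilon^k\|$, so (1.2) holds. Also, $\sum\lambda_k=\infty$.

At step $k$ the polar angle increases by $\arcsin\big(s_k\sqrt{1-c_k^2}/r_{k-1}\big)$. These increments tend to zero and are not summable. So the cluster points of $\{x^k\}$ fill a circle.

**Remark 6.1** The condition $\sum\lambda_k=\infty$ in Theorem 5.2 is necessary even without errors. For $f(x)=x^2/2$ on $\mathbb R$ and $x^0\ne0$, the exact iterates are $x^k=x^0\prod_{j\le k}(1+\lambda_j)^{-1}$. If $\sum\lambda_k<\infty$, their limit is not critical.

## 7 Conclusion and Future Works

Consider quasiconvex minimization on a locally compact, geodesically complete Hadamard space, with the angle condition (4.2) and bounded relative errors. In this setting, square summability of the relative errors serves only to prevent escape to infinity: every sequence that does not escape has finite length. When $U$ is nonempty, escape is impossible if $U$ is bounded or the space is doubling. It can occur in the hyperbolic plane when $U$ is unbounded.

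We leave two questions open. The constant produced by the induction in Proposition 3.1 is very large, and we do not know its true dependence on the volume ratio $\Theta$. We also do not know exactly which Hadamard manifolds exclude escape for all bounded relative errors when $U\neq\emptyset$.
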